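\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\PPM}{\ensuremath{\textsf{PPM-PS}_{\phi}}}

\begin{document}

\title{A Short Competitive Analysis of Posted-Price Path Selection on Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Requests for bandwidth arrive online at a line network and face edge prices that grow exponentially with utilization, at rate $\gamma$. Path lengths lie in $[m,M]$, value densities lie in $[1,\bar p]$, capacities differ by a factor of at most $\beta$, and no request exceeds a $1/\gamma$ fraction of the smallest capacity. We give a short proof of the theorem of Cao, Yu, Tan and Tsang on this mechanism. For an explicit $\gamma$, its competitive ratio is $O(\min\{\ln(M\bar p+1),\,\beta\ln(\frac{M\bar p}{2m\beta}+1)\})$. The proof adds one double count to the classical potential argument. The count rests on a single fact: no path fits strictly inside a window of $m$ edges.
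\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{n} operator who sells bandwidth to users as they arrive must commit capacity before seeing later demand. A standard response is to post on each edge a price that grows exponentially with its load, and to let users decide whether their paths are worth buying. Such a rule is judged by its competitive ratio, the worst-case ratio between the best welfare in hindsight and the welfare obtained.

Cao, Yu, Tan and Tsang~\cite{cao} studied how this ratio depends on the network. In their model, paths have between $m$ and $M$ edges, value densities lie in $[1,\bar p]$, and a parameter $\gamma$ sets the growth of the prices. Their main theorem~\cite[Theorem~1]{cao} concerns a line with capacities between $C_{\min}$ and $\beta C_{\min}$. For a suitable $\gamma$, and requests of rate at most $C_{\min}/\gamma$, it bounds the ratio by
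\begin{equation}\label{eq:source}
\max\Big\{O(\ln M\bar p),\ O\Big(\beta\ln\Big(\frac{M\bar p}{2m\beta}+1\Big)\Big)\Big\}.
\end{equation}

Read literally as a maximum, \eqref{eq:source} follows from the classical analysis of online routing~\cite{aap}. However, the proof in~\cite{cao} and the remark after it claim more: each term is attainable on its own. We prove this stronger form. The second term is the harder one. It depends on the lengths only through $M/m$, and it calls for prices that may be too low to keep edges from filling up. The question is therefore, \textit{how much welfare can be lost at full edges?}

\subsection{Related Work}

\textbf{Exponential Prices.} Awerbuch, Azar and Plotkin~\cite{aap} analyzed exponential prices for admission control using the capacity-weighted sum of prices as a potential. Buchbinder and Naor~\cite{bn} gave a primal-dual treatment. Steps 1 and 2 of our proof are this classical argument, written out in full. Step 1 also corresponds to~\cite[Lemma~1]{cao}.

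\textbf{Lines with Equal Capacities.} If edges are read as time slots, the case $\beta=1$ is an online knapsack problem with departures. Sun et al.~\cite{sun} obtained a ratio logarithmic in $M\bar p/m$ for small items, by reducing to subinstances and distinguishing cases. The simplest earlier proof we know is due to Amidu, Elbassioni and Gabor~\cite{aeg}. They build a dual solution and show that prices alone prevent overload. To do so, they sort the requests on an overloaded slot into those leaning left and those leaning right, return to the moment when the last member of the heavier class was admitted, and show that it could not have afforded its price. With unequal capacities, prices alone need not prevent overload (Remark~\ref{rem:full}).

\textbf{Lines with Unequal Capacities.} The proof in~\cite{cao} cuts the line into segments of $M$ edges and groups the requests by segment. It treats unsaturated segments by duality, and saturated ones through an auxiliary minimization problem and a worst-case load profile. From~\cite{sun,cao,aeg} we borrow the observation that half the load of an edge must extend some distance to one side. Summing over all positions of a window is a standard device, familiar from the shifting technique~\cite{hm}.

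\subsection{Contributions and Paper Organization}

Our contribution is Step 3 in the proof of Theorem~\ref{thm:line}, which bounds the loss at full edges. It applies one fact about intervals to the optimal solution and to the online solution, and then sums. It looks only at final loads. It needs no subinstances, linear program or extremal profile, and it handles all capacities and all $\gamma>1$ at once.

Section~\ref{sec:system} gives the model and the proof. Two short supplements, which the proof does not use, deal with the tree bounds of~\cite{cao}. Section~\ref{sec:tree} recovers the bounds for requests that start at the root. Section~\ref{sec:hard} shows that the bounds for requests that end at a leaf fail as stated. We do not treat the separate model of~\cite{cao} with congestion costs. Section~\ref{sec:conclusions} concludes.

\section{System Description and Results}\label{sec:system}

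Each edge $e$ of a finite line or tree has a capacity $C_e>0$. Let $C_{\min}=\min_e C_e$ and $\beta=\max_e C_e/C_{\min}$.

(\textbf{Arrival Instance}) Finitely many requests arrive one at a time. Request $i$ has a value $v_i$, a rate $r_i>0$, and two endpoints, which determine its path $P_i$. We view $P_i$ as a set of edges. The assumptions are those of~\cite{cao}.

\begin{assumption}[Request Size]
$r_i\le\epsilon$ for all $i$.
\end{assumption}

\begin{assumption}[Path Length]
$m\le|P_i|\le M$ for all $i$, where $m$ and $M$ are positive integers.
\end{assumption}

\begin{assumption}[Value Density]\label{as:value}
$r_i|P_i|\le v_i\le\bar p\,r_i|P_i|$ for all $i$.
\end{assumption}

They are in force throughout. A set of requests is feasible if its total rate on each edge $e$ is at most $C_e$. Let $\OPT$ be the largest total value of a feasible set, and $\ALG$ the total value accepted online. A mechanism is $\alpha$-competitive if $\OPT\le\alpha\,\ALG$ on every instance. All constants hidden in asymptotic notation are absolute.

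\subsection{Posted-Price Mechanism}

The mechanism \PPM{} of~\cite{cao} keeps the load $\omega_e$, which is the total rate accepted so far on edge $e$, and posts the price
\[
\lambda_e=\phi_e(\omega_e)=\exp(\gamma\omega_e/C_e)-1 .
\]
Request $i$ is accepted exactly when it passes two tests on arrival:
\begin{itemize}
\item the \emph{price test}, $v_i>r_i\sum_{e\in P_i}\lambda_e$;
\item the \emph{capacity test}, $\omega_e+r_i\le C_e$ for all $e\in P_i$.
\end{itemize}

\subsection{Main Results: Guarantees of the Mechanism}

\subsubsection{Line Network}

Number the edges consecutively, so that each path is an interval of integers. If the two directions of the line have separate capacities, number the edges of one direction and then those of the other.

\begin{theorem}\label{thm:line}
On a line network, let $\gamma>1$ and $\epsilon\le C_{\min}/\gamma$. Put
\[
K=\beta\Big(\exp\frac{\gamma-1}{2\beta}-1\Big),\quad
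D=\max\Big\{\exp(\gamma-1)-1,\frac{mK}{4}\Big\}.
\]
Then \PPM{} is $\big(1+4\gamma(1+M\bar p/D)\big)$-competitive. In particular, it is $(1+36\gamma)$-competitive whenever $\gamma$ is at least
\[
\gamma_0=1+\min\Big\{\ln(M\bar p+1),\ 2\beta\ln\Big(\frac{M\bar p}{2m\beta}+1\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\Phi_e=C_e\lambda_e$ and $\Phi=\sum_e\Phi_e$. Initially $\Phi=0$.

(\textbf{Step 1: The Potential}) We have $\exp(t)-1\le2t$ on $[0,1]$, and $\gamma r_i/C_e\le1$. So accepting request $i$ at current prices $\lambda_e$ raises $\Phi$ by
\begin{align*}
\sum_{e\in P_i}C_e(\lambda_e+1)\Big(\exp\frac{\gamma r_i}{C_e}-1\Big)
&\le2\gamma r_i\sum_{e\in P_i}(\lambda_e+1)\\
&\le4\gamma v_i ,
\end{align*}
by the price test and Assumption~\ref{as:value}. From now on, loads, prices and potentials take their final values. Summing gives
\begin{equation}\label{eq:pot}
\Phi\le4\gamma\,\ALG .
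\end{equation}

(\textbf{Step 2: The Optimum}) Fix an optimal set $\mathcal O$. Call an edge $e$ \emph{full} if $\omega_e\ge(1-1/\gamma)C_e$, and let $X$ be the total rate of the requests in $\mathcal O$ that use a full edge.

A request that failed the price test has $v_i\le r_i\sum_{e\in P_i}\lambda_e$, because prices only rise. Since $\mathcal O$ is feasible, such members of $\mathcal O$ are worth at most $\sum_eC_e\lambda_e=\Phi$ in total. A request that failed the capacity test uses a full edge and has $v_i\le M\bar p\,r_i$. All other requests were accepted. Hence
\begin{equation}\label{eq:opt}
\OPT\le\ALG+\Phi+M\bar p\,X .
\end{equation}
It remains to show that $X\le\Phi/D$. A full edge has price at least $\exp(\gamma-1)-1$, so
\begin{equation}\label{eq:easy}
X\le\sum_{e\text{ full}}C_e\le\frac{\Phi}{\exp(\gamma-1)-1}.
\end{equation}

(\textbf{Step 3: Windows}) For $a\in\mathbb Z$, consider the window $J_a=\{a,\dots,a+m-1\}$. Integers that are not edges get load and potential zero. We use the following fact.
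\begin{quote}
\emph{A path that meets a set $S\subseteq J_a$ contains $\min S$ or $\max S$.}
\end{quote}
Otherwise the path would lie strictly between the two, and have fewer than $m$ edges.

Let $X_a$ be the total rate of the requests in $\mathcal O$ that use a full edge of $J_a$. We claim that
\begin{equation}\label{eq:window}
KX_a\le2(\Phi_a+\Phi_{a+m-1}).
\end{equation}
We may assume that $J_a$ has a full edge. Of its first and last full edges, let $e$ be one with the larger capacity.
\begin{itemize}
\item Apply the fact to the paths of $\mathcal O$, with $S$ the set of full edges in $J_a$. It gives $X_a\le2C_e$.
\item Apply it to the accepted paths through $e$, with $S=J_a$. It gives an end $f$ of $J_a$ with $\omega_f\ge\omega_e/2>0$.
\end{itemize}
Thus $f$ is an edge, with $\gamma\omega_f\ge(\gamma-1)C_e/2$ and $C_f\le\beta C_e$. For $t\ge0$ and $c>0$, the function
\begin{equation}\label{eq:mono}
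c\,(\exp(t/c)-1)=\sum_{k\ge1}\frac{t^k}{k!\,c^{k-1}}
\end{equation}
is increasing in $t$ and nonincreasing in $c$. Therefore $\Phi_f\ge KC_e\ge KX_a/2$, which proves~\eqref{eq:window}.

Now sum~\eqref{eq:window} over $a$. Every edge lies in $m$ windows, so $\sum_aX_a\ge mX$, and we get
\[
mKX\le4\Phi .
\]
With~\eqref{eq:easy} this gives $X\le\Phi/D$, and the first assertion follows from~\eqref{eq:pot} and~\eqref{eq:opt}. If $\gamma\ge\gamma_0$, then $\exp(\gamma-1)-1\ge M\bar p$ or $mK\ge M\bar p/2$. In both cases $M\bar p/D\le8$, which gives the second assertion.
\end{proof}

\begin{remark}
Both $\ln(M\bar p+1)$ and $\beta\ln(\frac{M\bar p}{2m\beta}+1)$ are at least $\ln\frac32$, the latter by Bernoulli's inequality. So for $\gamma=\gamma_0$ and $\epsilon\le C_{\min}/\gamma_0$, the ratio is
\[
O\Big(\min\Big\{\ln(M\bar p+1),\ \beta\ln\Big(\frac{M\bar p}{2m\beta}+1\Big)\Big\}\Big).
\]
This implies~\eqref{eq:source}, and it gives $O(\ln(M\bar p/m+1))$ for equal capacities. The condition $\gamma>1$ cannot be dropped. For $\gamma\le1$, the size condition lets a request ask for a whole edge of capacity $C_{\min}$, and an arbitrarily small earlier request blocks it.
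\end{remark}

\begin{remark}\label{rem:full}
The second term cannot be obtained by showing, as~\cite{aeg} does for $\beta=1$, that the capacity test is redundant. Take $m=M$ and $\bar p=1$, so that this term is bounded and $\gamma=O(1)$. Consider a line with one edge of capacity $1$ and $m-1$ edges of capacity $\beta$. Its total price never exceeds $\exp(\gamma)+m(\exp(\gamma/\beta)-1)$, which is less than $m$ when $m$ and $\beta$ are large. Every request then passes the price test.
\end{remark}

\subsubsection{Tree Network}\label{sec:tree}

Steps 1 and 2 did not use the topology, so \eqref{eq:pot}--\eqref{eq:easy} also hold on trees. Consider a complete binary tree of depth $M$, directed away from the root, with edge levels $0,\dots,M-1$. As in~\cite{cao}, requests are called \textsf{SR} if they all start at the root, and \textsf{EL} if they all end at leaves. The next result implies both bounds of~\cite[Theorem~2]{cao}. The level-by-level count in (ii) is taken from there.

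\begin{theorem}\label{thm:tree}
For \textsf{SR} requests with $\epsilon\le C_{\min}/\gamma$, \PPM{} is $(1+8\gamma)$-competitive in each of these cases:
\begin{itemize}
\item[(i)] capacities are arbitrary and $\gamma\ge1+\ln(M\bar p+1)$;
\item[(ii)] all capacities equal $C$ and $\gamma\ge1+b\ln(\frac{M\bar p}{mb}+1)$, where $b=2^{m-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{eq:pot} and~\eqref{eq:opt}, it suffices to show $M\bar pX\le\Phi$. In case (i), this follows from~\eqref{eq:easy}.

In case (ii), every ancestor of a full edge is full. So $X\le qC$, where $q$ is the number of full edges at level $0$. Fix such an edge and a level $k<m$. The $2^k$ edges at level $k$ of its branch together carry its whole load. By convexity and~\eqref{eq:mono}, their potentials sum to at least
\[
2^kC\Big(\exp\frac{\gamma-1}{2^k}-1\Big)\ge bC\Big(\exp\frac{\gamma-1}{b}-1\Big)\ge\frac{M\bar pC}{m}.
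\]
Summing over the $m$ levels and $q$ branches gives $\Phi\ge M\bar p\,qC\ge M\bar pX$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

For \textsf{EL} requests, \cite[Theorem~3]{cao} states the ratio $O(\max_{x\in[m,M]}2^{x-1}\ln(\frac{M\bar p}{x2^{x-1}}+1))$ for equal capacities, and $O(\ln(1+M\bar p/m))$ when level $k$ has capacity $C/2^k$. In settings (a) and (b) below, these bounds are $O(1)$ and $O(\ln\ln M)$ respectively. Neither can hold with an absolute constant.

\begin{proposition}
For \textsf{EL} requests on the tree of Section~\ref{sec:tree}, and any choice of $\gamma,\epsilon>0$, the competitive ratio of \PPM{} is $\Omega(\ln M)$ as $M\to\infty$ in each of these settings:
\begin{itemize}
\item[(a)] all capacities equal $C$, $M=2m$ and $\bar p=1$;
\item[(b)] edges at level $k$ have capacity $C/2^k$, $m=M$ and $\bar p=\ln M$.
\end{itemize}
\end{proposition}

\begin{proof}
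All traffic below is split into requests of rate at most $\min\{\epsilon,C_{\min}/\gamma\}$. It has value density $1$ unless stated otherwise. Note that Step 1 is valid for every $\gamma>0$.

Suppose first that $\gamma\ge\frac12\ln M$. Offer root-to-leaf traffic that exactly fills every edge it uses: one path in (a), the whole tree in (b). Then $\OPT$ is the total capacity of these edges, and $\ALG$ is their total load. With $u=\ALG/\OPT$, Jensen's inequality gives $\Phi\ge(\exp(\gamma u)-1)\OPT$. By~\eqref{eq:pot}, $\exp(\gamma u)-1\le4\gamma u$, so $\gamma u<3$. The ratio thus exceeds $\gamma/3\ge\frac16\ln M$.

Now suppose that $\gamma<\frac12\ln M$. By convexity, an edge with $\omega_e/C_e\le2^{-j}$, where $j\ge0$, has price below $2^{-j}\sqrt M$.

In (a), fix a path $Q$ of $L=\lfloor\sqrt M\rfloor-1$ edges from the root. Offer root-to-leaf traffic of total rate $C$, spread evenly over the leaves below $Q$. Path prices stay below $(L+1)\sqrt M\le M$, so all of it is accepted. It has value $MC$ and exhausts $Q$. Next, for each edge of $Q$, offer rate $C$ on a path that starts with that edge, avoids the rest of $Q$, and ends at a leaf. All of this is rejected. These $L$ paths are edge-disjoint and have at least $M/2$ edges each, so the ratio is at least $L/2$.

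In (b), offer rate $C_{\min}$ on one root-to-leaf path. From the leaf upward, the utilizations are at most $1,\frac12,\frac14,\dots$, so the path price stays below $2\sqrt M\le M$. All of this traffic is accepted, and it exhausts the leaf edge. Offer the same traffic again with density $\bar p$. It is rejected, so the ratio is at least $\bar p=\ln M$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For requests of rate at most $C_{\min}/\gamma$, the classical potential argument accounts for all of the optimum except the traffic that crosses full edges. On a line, the potential at the two ends of a window of $m$ edges bounds the traffic that crosses its full edges. Summing over windows gains the factor $m$ and proves the line-network theorem of~\cite{cao}, with explicit constants and with the smaller of its two terms.

\begin{thebibliography}{9}

\bibitem{cao}
Y.~Cao, S.~Yu, X.~Tan, and D.~H.~K. Tsang, ``Competitive analysis of online path selection: Impacts of path length, topology, and system-level costs,'' arXiv:2407.05239, 2024.

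\bibitem{aap}
B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. 34th IEEE FOCS}, 1993.

\bibitem{bn}
N.~Buchbinder and J.~Naor, ``Improved bounds for online routing and packing via a primal-dual approach,'' in \emph{Proc. 47th IEEE FOCS}, 2006.

\bibitem{sun}
B.~Sun, L.~Yang, M.~Hajiesmaili, A.~Wierman, J.~C.~S. Lui, D.~Towsley, and D.~H.~K. Tsang, ``The online knapsack problem with departures,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, no.~3, 2022.

\bibitem{aeg}
Y.~Amidu, K.~Elbassioni, and A.~F. Gabor, ``Online multiple resource allocation problems with departures via the primal-dual approach,'' arXiv:2510.04737, 2025.

\bibitem{hm}
D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32, no.~1, 1985.

\end{thebibliography}

\end{document}
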